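# On the limits of retinal anticipation by symmetric gap junctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far symmetric gap junctions can make ganglion cells anticipate a moving bar in the model of Souihel and Cessac, when the conductance may vary from one junction to the next. The drive is a Gaussian pulse of area $A_0$, averaged over each cell. On a chain with nearest-neighbour junctions, the largest possible voltage at distance $d$ ahead of the bar is asymptotic to $A_0\sqrt{\log d}/d$. On the square lattice the amplitude need not decay at all. For any $a\in(0,1)$, a periodic pattern of strong nearest-neighbour junctions gives a fraction close to $1-a$ of the cells an almost exact copy of their drive, scaled by $a$, arbitrarily far ahead of a long bar parallel to a lattice axis. This fraction is optimal among all symmetric networks, in the limit of large distances and wide ranges of speeds.

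## 1 Introduction

Photo-transduction takes tens of milliseconds, during which a moving object keeps moving. The retina partly compensates for this delay: the response of ganglion cells (GCells) to a moving bar peaks earlier than their response to a flash would suggest [2]. This anticipation has been attributed to gain control [2, 3] and to feed-forward inhibition [4]. In one class of direction selective cells it also involves gap junctions, which act there in a single direction [5].

Souihel and Cessac [1] compared several mechanisms within one model. They found that directed gap junctions can send a wave ahead of the bar. Ordinary symmetric junctions, with a uniform conductance, performed poorly. For a pulse of width $\sigma$ and speed $v$, the simulated anticipation time saturated near $\sigma/v$, about 45 ms, while the response faded. They concluded that the effect of symmetric junctions is negligible. Later work on this family of models has mostly concerned amacrine connectivity [6, 7, 8], although [6] explains how to include symmetric junctions. Trade-offs between the advance of a pulse and its gain or distortion are known for filters with a single input [9, 10]. They do not apply here, because a cell can receive signals from places that the bar has already reached.

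A uniform conductance is only one choice of symmetric network. *How much anticipation can the best symmetric network produce?* To our knowledge this question has not been studied. The answer depends on the dimension.

Our first contribution concerns chains with nearest-neighbour junctions. We determine the largest voltage that any choice of conductances can produce at a large distance $d$ ahead of the bar. It is $(1+o(1))A_0\sqrt{\log d}/d$, with leading constant exactly one. By comparison, in the uniform diffusive model a peak at distance $d$ has a height of order $e^{-d^2/2\sigma^2}$.

Our second contribution concerns a long bar on a two dimensional retina. We construct nearest-neighbour symmetric networks in which a fraction close to $1-a$ of the cells respond arbitrarily early, with relative amplitude $a$ and almost no distortion. We then show that no symmetric network, even with long-range junctions, improves appreciably on this fraction at large distances, except on a set of speeds of bounded logarithmic measure.

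Section 2 describes the model. Section 3 states the results and gives the two dimensional construction, and Section 4 discusses their scope. The longer proofs are in Appendices A, B and C.

## 2 Material and methods

### 2.1 Ganglion cells and stimulus

GCells lie on a line or on a square lattice, with spacing $\delta$. A bar of infinite height moves at speed $v>0$ along the horizontal axis. We write $x_i$ for the horizontal coordinate of cell $i$. As in the mathematical study of gap junctions in [1], the pooled bipolar input is a travelling Gaussian pulse. We discretize it by averaging over the width of a cell:

$$
u_i(t)=h(x_i-vt),\qquad h(z)=\frac1\delta\int_{z-\delta/2}^{z+\delta/2}h_0(y)\,dy,\qquad h_0(y)=\frac{A_0}{\sqrt{2\pi}\,\sigma}\,e^{-y^2/2\sigma^2}. \tag{1}
$$

The function $h$ is even and decreases on $[0,\infty)$. It satisfies $\sum_{k\in\mathbb Z}h(z+k\delta)=A_0/\delta$ for every $z$.

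### 2.2 Gap junction connectivity

A *symmetric network* is a finite set of cells with conductances $w_{ij}=w_{ji}\ge0$, normalized by the membrane capacitance. Its Laplacian is $(LV)_i=\sum_jw_{ij}(V_i-V_j)$. The voltage equation of [1] is

$$
\frac{dV}{dt}=\frac{du}{dt}-LV. \tag{2}
$$

The cells are at rest in the distant past, so

$$
V_i(t)=\sum_j\int_0^\infty p_s(i,j)\,\dot u_j(t-s)\,ds,\qquad p_s=e^{-sL}. \tag{3}
$$

Here $p_s$ is the transition matrix of the random walk with jump rates $w_{ij}$. A *chain* is a symmetric network on the line in which only nearest neighbours are coupled.

### 2.3 Measures of anticipation

The *lead* of cell $i$ at time $t$ is $x_i-vt$. A peak at lead $d$ precedes the peak of the cell's own drive by a time $d/v$. We use two quantities.

- $V^*(d)$ is the supremum, over all chains, of the voltage of a cell at lead $d$. It does not depend on $v$, since the conductances can be rescaled.
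- For a given network, $F_v(a,d)$ is the fraction of cells whose voltage reaches $a\,h(0)$ at some lead $\ge d$. Note that $h(0)$ is the peak voltage of an uncoupled cell.

## 3 Results

### 3.1 Two reference cases

With a uniform conductance, the continuum limit of (2) is $\partial_tV=\partial_tu+D_{gap}\,\partial_x^2V$ [1]. Its travelling solution $V(z)$, where $z=x-vt$, satisfies

$$V+(D_{gap}/v)\,V'=h_0 .$$

At the peak $V'=0$. A peak at lead $d$ therefore has height $h_0(d)$, which is negligible once $d$ exceeds a few $\sigma$. This agrees with the conclusion of [1].

Now isolate a segment of length $d\gg\sigma$ and couple its cells very strongly. They all follow the mean drive of the segment. As soon as the bar has entered, the far end has voltage close to $A_0/d$. Cutting two junctions thus replaces a Gaussian decay by a decay in $1/d$. We next show how much more can be gained.

### 3.2 The best one dimensional network

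**Theorem 1.** *For the drive (1), as $d/\delta\to\infty$,*

$$
V^*(d)=\frac{A_0}{d}\left(\sqrt{\log (d/\delta)}+O\big(\log\log (d/\delta)\big)\right).
$$

*The lower bound is achieved by a chain in which the observed cell has its global voltage maximum at lead $d\,\big(1+O(1/\log(d/\delta))\big)$. The implied constants depend only on $\sigma/\delta$.*

The upper bound is proved in Appendix A and the lower bound in Appendix B.

The optimal chain works as a charge pump. It consists of isopotential blocks separated by resistors, followed by a reservoir of length about $d$ that contains the observed cell. When the bar enters a block it injects a fixed charge, which flows to the reservoir before the bar has crossed the block. When the bar leaves, it removes the same charge, and the block is left hyperpolarized. If the blocks shrink fast enough, the bar reaches the reservoir before these deficits have been repaid. Several copies of the input then add up.

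The total length of the pump grows exponentially with the square of the number of stages. This is why only about $\sqrt{\log d}$ copies can be collected. The upper bound shows that no other arrangement of conductances avoids this cost.

### 3.3 Anticipation without attenuation in two dimensions

On a line, the bar covers only a few cells of a long block. In the plane it can cover a fixed fraction of a block, and blocks of a suitable shape tile the lattice.

**Theorem 2.** *Let $a\in(0,1)$ and $\varepsilon>0$, and set $m=\lceil 4A_0/(\varepsilon\delta h(0))\rceil$. For every $d>0$ and $v_{\max}>0$ there is a periodic pattern of symmetric nearest-neighbour junctions on the square lattice with the following properties.*

1. *Its connected components are finite paths, and all its junctions have the same conductance.*
2. *There is a set of cells of density at least $1-a-\varepsilon$, and for each cell $i$ in this set a distance $d_i\in[d,d+m\delta]$, such that under the drive (1)*

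$$
\big|V_i(t)-a\,h(x_i-d_i-vt)\big|\le\varepsilon h(0)\qquad\text{for all } t \text{ and all } 0<v\le v_{\max}. \tag{4}
$$

**Proof.** Let $D=\lceil d/\delta\rceil$. Take a lattice path whose steps go right or down, with

- $p$ cells in column $0$,
- one cell in each of the columns $1,\dots,D-1$,
- $q$ cells in each of the columns $D,\dots,D+m-1$.

It has $n=p+D-1+mq$ cells. Choose $p$ and $q$ large, in a ratio such that $|p/n-a|\le\varepsilon/4$ and $mq/n\ge1-a-\varepsilon$.

In integer coordinates $(k,l)$, the difference $k-l$ increases by one at each step. The path therefore contains exactly one site from each class of $k-l$ modulo $n$. Its translates by the lattice $\{(k,l):k\equiv l \bmod n\}$ partition $\mathbb Z^2$. In each translate, join consecutive cells with conductance $w$.

Consider a translate whose first column has abscissa $x_0$. Every other column contains at most $q$ of its cells. Its mean drive $\bar u$ therefore satisfies

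$$
0\le \bar u(t)-\frac pn\,h(x_0-vt)\le\frac qn\,\frac{A_0}{\delta}\le\frac{A_0}{m\delta}\le\frac{\varepsilon h(0)}4 .
$$

The spectral gap of the path is $4w\sin^2(\pi/2n)\ge4w/n^2$. By (3), each of its cells satisfies

$$
|V_i(t)-\bar u(t)|\le \frac{n^2}{4w}\,\sqrt n\;v_{\max}\|h'\|_\infty .
$$

This is at most $\varepsilon h(0)/2$ for large $w$. Hence (4) holds for the cells in the last $m$ columns, with $d_i=x_i-x_0$. **End of proof.**

On a finite retina, the paths cut by the border contain a fraction of the cells that tends to zero as the retina grows. The leads $d_i$ do not depend on the speed, which recalls the lag normalization observed with directed junctions [5].

The firing rate of [1], including its threshold and gain control, is a time-invariant function of the voltage trace and is Lipschitz for the supremum norm. By (4), cell $i$ fires, up to $O(\varepsilon)$, like an uncoupled cell placed at $x_i-d_i$ whose drive is multiplied by $a$. The advance $d_i/v$ thus adds to the advance due to gain control.

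### 3.4 The trade-off between amplitude and number of cells

In Theorem 2 a fraction $a$ of the cells do not anticipate, and they supply the signal to the others. This cost cannot be avoided over a wide range of speeds.

**Theorem 3.** *For every $\varepsilon>0$ there are constants $d_\varepsilon$ and $C_\varepsilon$, depending only on $\varepsilon$, $\sigma$ and $\delta$, with the following property. For every symmetric network under the drive (1), whatever its size, cell positions and conductances, there is a set $E$ of speeds with $\int_E dv/v\le C_\varepsilon$ such that*

$$
F_v(a,d_\varepsilon)\le1-a+\varepsilon\qquad\text{for all } v\notin E \text{ and all } a\in[0,1].
$$

The proof is in Appendix C. Together, Theorems 2 and 3 give, for $a\in(0,1)$ and any $v_0>0$,

$$
\lim_{d\to\infty}\ \lim_{K\to\infty}\ \sup_{\text{symmetric networks}}\ \inf_{v_0\le v\le Kv_0}F_v(a,d)=1-a. \tag{5}
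$$

Indeed, both limits are monotone. When $\log K>C_\varepsilon$ the interval $[v_0,Kv_0]$ contains a speed outside $E$, which gives the upper bound. Theorem 2, applied with $a+\varepsilon$ in place of $a$ on a large finite retina, gives the lower bound.

**Remark.** The exceptional speeds cannot be removed. Join $m$ cells, spaced by a distance $d$ along the motion, in a path of conductance $w$. Observe cell $i\ge2$ when the bar is over cell $i-1$. Integrating (3) by parts shows that, as $d\to\infty$, its voltage tends to $\int_0^\infty\dot p_s(i,i-1)\,h(vs)\,ds$. Since $\|L\|\le4w$, we have $\dot p_s(i,i-1)\ge w-16w^2s$. For a small fixed ratio $w/v$, the limit therefore exceeds a positive constant independent of $m$. At that speed a fraction $1-1/m$ of the cells reach a fixed level arbitrarily early.

## 4 Discussion

The weak anticipation found in [1] for symmetric junctions is a consequence of uniform coupling. Symmetry alone allows much more, and Theorem 1 and equation (5) say how much.

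**Biological plausibility.** We do not suggest that the optimal networks exist in a retina. The pump needs conductances spread over many orders of magnitude, and $\sqrt{\log d}$ grows very slowly. The practical content of Theorem 1 is that an isolated, strongly coupled segment is already close to optimal. The pattern of Theorem 2 needs a conductance that grows with $d$, and it is tuned to one orientation and direction of the bar. Like [1], we use equation (2), which has no leak current.

**Two dimensional stimuli.** For a straight bar and uniform coupling, the two dimensional problem reduces to a chain. Theorems 1 and 2 show that this reduction fails for patterned coupling. The best amplitude tends to zero with the lead on a chain, but not in the plane.

**Networks tuned to one speed.** We have not determined the best relation between $F_v$ and $a$ at a single speed. The remark in Section 3.4 shows that it differs from (5).

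## Appendix A. Upper bound for chains

In Appendices A and B we choose units with $\delta=v=A_0=1$. Constants depend only on $\sigma$.

We number the cells *against* the direction of motion. The observed cell is $-D$, where $D=\lfloor d\rfloor$. At time $t$ the bar is at $c-t$, where $c=d-D$, so the lead equals $d$ at $t=0$. With $f_n(s)=p_s(-D,n)$, equation (3) for the observed cell becomes

$$
V(t)=-\sum_n\int_0^\infty f_n(s)\,h'(s+c-t-n)\,ds. \tag{6}
$$

This expression is continuous in the conductances. For the upper bound we may therefore assume that the chain is a finite interval containing $-D,\dots,1$, with all its conductances positive.

Lemmas 1 and 2 use classical tools for birth-and-death chains: determinant formulas for passage times [11], their decomposition into a sum of exponentials and a mixture of exponentials [12], and eigenvalue interlacing (see [13]). We include full proofs, because we need bounds that are uniform in the conductances.

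### A.1 The total increase of a transition probability

**Lemma 1.** *For cells $x<y$ there are a random variable $S\ge0$ and a nonincreasing function $q\ge0$, with $q(0)=1/(y-x+1)$, such that*

$$p_s(x,y)=\mathbb E[\,q(s-S);\,S\le s\,].$$

*In particular $p_s(x,y)\le1/(y-x+1)$.*

**Proof.** Let $L'$ be the compression of $L$ to the vectors that are constant on $[x,y]$. Let $e$ be the indicator of $[x,y]$, normalized to unit length. Define

$$q(s)=\langle e,e^{-sL'}e\rangle/(y-x+1).$$

This function is nonnegative and nonincreasing, and it has the stated value at $0$.

Both $L$ and $L'$ are tridiagonal, with the same diagonal blocks outside $[x,y]$. Let $\Delta(\lambda)$ be the determinant of $\lambda+L$ restricted to the cells outside $[x,y]$. By Cramer's rule, the Laplace transforms of $p_s(x,y)$ and $q$ are constant multiples of $\Delta/\det(\lambda+L)$ and $\Delta/\det(\lambda+L')$ respectively.

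Each of $L$ and $L'$ has a simple zero eigenvalue. As $s\to\infty$, both $p_s(x,y)$ and $q(s)$ tend to the inverse of the number of cells. The ratio of their transforms is therefore

$$
\prod_j\frac{1+\lambda/\lambda'_j}{1+\lambda/\lambda_j}.
$$

Here $\lambda_j$ and $\lambda_j'$ are the positive eigenvalues of $L$ and $L'$ in increasing order, and the missing $\lambda'_j$ are set to $\infty$. By the min-max principle, $\kappa_j=\lambda_j/\lambda'_j$ lies in $[0,1]$. The $j$-th factor equals $\kappa_j+(1-\kappa_j)/(1+\lambda/\lambda_j)$, which is the Laplace transform of a probability law. The product is thus the transform of the law of some $S\ge0$. **End of proof.**

### A.2 The density of a passage time

For $n\ge1$, let $r_n=1/w_{n-1,n}$ and $R_n=r_1+\dots+r_n$. Let $T_n$ be the time that the walk started at $n$ takes to reach $0$. Put $\theta_n(s)=\mathbb P(T_n\le s)$, with $T_0=0$.

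**Lemma 2.** *For $n\ge1$ and $s>0$, we have $s\,\dot\theta_n(s)\le12(1+\log n)\,\theta_n(2s)$.*

**Proof.** Let $L_+$ be the restriction of the matrix $L$ to the cells $\ge1$. Let $\alpha_1\le\dots\le\alpha_{n-1}$ be the eigenvalues of its restriction to $1,\dots,n-1$. The density of $T_n$ is $w_{0,1}(e^{-sL_+})_{n1}$. By Cramer's rule, its Laplace transform is proportional to

$$
\big[(\lambda+L_+)^{-1}\big]_{nn}\prod_{j<n}(1+\lambda/\alpha_j)^{-1}.
$$

So $T_n$ has the law of an independent sum $X+Y$. The variable $X$ is a sum of independent exponentials with rates $\alpha_j$. The variable $Y$ has a nonincreasing density $\rho$, proportional to $(e^{-sL_+})_{nn}$. If $n=1$ then $X=0$ and the claim follows. Assume $n\ge2$, and set $H=1+\log n$ and $\mu=\mathbb EX$.

We first show that $\alpha_1\mu\le2H$. The mean $\mu=\sum_j1/\alpha_j$ is the trace of the Green function of the walk killed at $0$ and $n$. Hence

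$$
\mu=\sum_{k=1}^{n-1}\frac{R_k(R_n-R_k)}{R_n}\le\sum_{k=1}^{n-1}\min(R_k,R_n-R_k).
$$

Let $y$ be the $j$-th largest term of the last sum, and take the test function $\phi_k=\min(R_k,R_n-R_k,y)$, which vanishes at $0$ and $n$. It satisfies $|\phi_k-\phi_{k-1}|\le r_k$ and has total variation at most $2y$. Its energy $\sum_k(\phi_k-\phi_{k-1})^2/r_k$ is thus at most $2y$, while $\sum_k\phi_k^2\ge jy^2$. It follows that $y\le2/(j\alpha_1)$. Summing over $j$ gives $\alpha_1\mu\le2H$.

Both $X$ and $T_n$ contain an independent exponential summand of rate $\alpha_1$. The density $\psi$ of either one therefore satisfies

$$\psi(s+t)\ge e^{-\alpha_1t}\psi(s),\qquad t\ge0. \tag{7}$$

If $s<4\mu$, then $\alpha_1\le8H/s$. Integrating (7) over $0\le t\le s$ gives $\theta_n(2s)\ge s\,\dot\theta_n(s)/(9H)$.

Now let $s\ge4\mu$. By (7) and Markov's inequality, the density of $X$ at $z$ is at most $\alpha_1\mathbb P(X\ge z)\le2H/z$. Splitting the convolution at $s/2$ gives

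$$
\dot\theta_n(s)\le\rho(s/2)+\frac{4H}s\,\mathbb P(Y\le s/2)\le\frac{6H}s\,\mathbb P(Y\le s/2).
$$

Finally $\mathbb P(X\le s/2)\ge1/2$, so $\mathbb P(Y\le s/2)\le2\theta_n(s)$. **End of proof.**

### A.3 How many contributions can arrive together

**Proposition 1.** *There is an absolute constant $C$ such that, for every chain, every $N\ge16$ and every real $z$,*

$$
\sum_{1\le n\le N}\mathbb P(n+z<T_n\le n+z+1)\le\Phi(N):=\sqrt{\log N}+C\log\log N .
$$

*Indices beyond the end of the chain are omitted.*

**Proof.** Set $\Lambda=\log N$, $B=12(1+\Lambda)$, $\eta=1/(B\Lambda)$ and $s_n=n+z$. The $n$-th term of the sum is $b_n=\theta_n(s_{n+1})-\theta_n(s_n)$. The terms with $s_n<1$ contribute at most $2$. Let $n_0\ge1$ be the first index with $s_{n_0}\ge1$. From now on $n_0\le n\le N$.

Define the currents $J_n=(\theta_{n-1}-\theta_n)/r_n$. The backward equation gives $J_n=\sum_{k\ge n}\dot\theta_k$, so $J_n$ is nonnegative and nonincreasing in $n$. Since $\sum_{k=1}^nr_kJ_k\le1$, we obtain $J_n\le1/R_n$. Lemma 2 gives $\dot\theta_k(s)\le B/s$ for $k\le N$. Therefore

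$$
J_n(s)\le\frac1{R_k}+\frac{B(k-n)}s,\qquad n\le k\le N. \tag{8}
$$

Summation by parts gives, on any interval $I$ of indices,

$$
\sum_{n\in I}b_n\le1+\sum_{n\in I}r_nJ_n(s_n). \tag{9}
$$

We split the indices into three intervals, some of which may be empty.

*Large resistance: $R_n>\Lambda^2$.* Let $n_1$ be the first such index. Since $\theta_k$ is nonincreasing in $k$,

$$(n-n_1+1)\,\theta_n(s)\le\int_0^sJ_{n_1}\le s/\Lambda^2 .$$

Lemma 2 then gives $b_n\le\sup_s\dot\theta_n(s)\le2B/\big(\Lambda^2(n-n_1+1)\big)$. These terms sum to $O(1)$.

*Intermediate resistance: $\eta<R_n\le\Lambda^2$.* By (9), these terms sum to at most

$$1+\sum r_n/R_n\le2+\log(\Lambda^2/\eta)=O(\log\Lambda).$$

*Small resistance: $R_n\le\eta$.* We cut this interval into blocks $[p_j,q_j]$, $j=1,\dots,\ell$. Start with $p_1=n_0$. Let $q_j$ be the largest index $k\ge p_j$ of the interval such that $(k-p_j)R_k\le\eta\,s_{p_j}$, and set $p_{j+1}=q_j+1$. Applying (8) with $k=q_j$ gives

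$$
\sum_{n=p_j}^{q_j}r_nJ_n(s_n)\le\Big(1+\frac1\Lambda\Big)\Big(1-\frac{R_{p_j-1}}{R_{q_j}}\Big), \tag{10}
$$

where $R_0=0$.

Put $\mu_j=\log(\eta/R_{q_j})\ge0$ and $y_j=p_j-n_0+1\le s_{p_j}$. For $j<\ell$, the maximality of $q_j$ gives

$$
y_{j+1}\ge p_{j+1}-p_j>\frac{\eta\,s_{p_j}}{R_{p_{j+1}}}\ge e^{\mu_{j+1}}y_j .
$$

Since $y_1=1$ and $y_\ell\le N$, we get $\sum_{j=2}^\ell\mu_j\le\Lambda$. Let $a_i=\mu_{i+1}-\mu_{i+2}\ge0$ for $1\le i\le\ell-2$. Then

$$\sum_ii\,a_i=\sum_{j=2}^\ell(\mu_j-\mu_\ell)\le\Lambda .$$

By (10), the blocks contribute at most $(1+1/\Lambda)\big(2+\sum_i(1-e^{-a_i})\big)$ in total.

For $a\ge0$ and $x>0$ we have $1-e^{-a}\le xa+\varphi(x)$, where $\varphi(x)=1-x+x\log x$ on $(0,1]$ and $\varphi=0$ on $[1,\infty)$. The function $\varphi$ is nonincreasing and has integral $1/4$. Taking $x=i/(2\sqrt\Lambda)$ for the $i$-th term gives

$$
\sum_i(1-e^{-a_i})\le\frac{\Lambda}{2\sqrt\Lambda}+\frac{2\sqrt\Lambda}4=\sqrt\Lambda .
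$$

By (9), this last interval contributes at most $\sqrt\Lambda+O(1)$. **End of proof.**

By (1), $h$ is a mixture of indicators of unit intervals, with total weight $1$. Proposition 1 therefore implies

$$
\sum_{1\le n\le N}\mathbb E\,h(T_n-n-z)\le\Phi(N)\qquad\text{for every real } z. \tag{11}
$$

### A.4 Proof of the upper bound in Theorem 1

Take $t=0$ in (6). For $n\le0$ the argument of $h'$ is nonnegative. By Lemma 1, the $n$-th term is then at most $h(n)/(|n+D|+1)$. These terms sum to $O(1/d)$.

For $n\ge1$ we have $f_n(0)=0$, so the $n$-th term equals $\int_0^\infty h(s+c-n)\,df_n(s)$. Fix a cell $y$ with $0\le y<n$, and let $T_{n,y}$ be the passage time from $n$ to $y$. By symmetry of $p_s$ and the strong Markov property, $f_n$ is the convolution of $f_y$ with the law of $T_{n,y}$.

Apply Lemma 1 to $f_y$. Extended by zero to negative times, $q$ increases only through its jump at $0$. The $n$-th term is thus at most

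$$
\frac{\mathbb E\,h(S+T_{n,y}+c-n)}{D+y+1},
$$

where $S$ is independent of $T_{n,y}$ and its law does not depend on $n$. Condition on $S$ and apply (11) with $y$ as the origin. The cells $y<n\le y+N$ then contribute at most $\Phi(N)/(D+y+1)$.

We use this first with $y=0$ and $N=N_0:=\lceil d\log d\rceil$, and then with $y=N=2^jN_0$ for $j\ge0$. This gives

$$
V(0)\le O\Big(\frac1d\Big)+\frac{\Phi(N_0)}d+\sum_{j\ge0}\frac{\Phi(2^jN_0)}{2^jN_0}=\frac{\sqrt{\log d}+O(\log\log d)}d .
$$

**End of proof.**

## Appendix B. The optimal chain

### B.1 Construction

Let $\Lambda=\log d$ be large, and set $\ell=\lfloor2\sqrt\Lambda-10\log\Lambda\rfloor$. In this appendix resistances are indexed by stages. For $1\le j\le\ell$ define

$$
R_\ell=\Lambda^{-3},\qquad R_{j-1}=\frac{j-1}\ell R_j,\qquad r_j=R_j-R_{j-1},
$$

$$
n_1=\lceil\Lambda\rceil,\qquad n_{j+1}=n_j+\lceil\Lambda n_j/R_j\rceil .
$$

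Then $R_0=0$ and $\sum_jr_j/R_j=(\ell+1)/2$. Moreover,

$$
\sum_{j=1}^\ell\log\frac1{R_j}=3\ell\log\Lambda+\sum_{i=1}^{\ell-1}i\log\frac\ell i\le3\ell\log\Lambda+\frac{\ell^2}4+\ell .
$$

Since $n_{j+1}\le2\Lambda n_j/R_j$, we obtain

$$\log n_{\ell+1}\le\ell^2/4+5\ell\log\Lambda\le\Lambda-\log\Lambda .$$

Thus $n_{\ell+1}\le d/\Lambda$.

The blocks are $I_0=[-D,n_1)$ and $I_j=[n_j,n_{j+1})$ for $1\le j\le\ell$. The junction between $I_{j-1}$ and $I_j$ has resistance $r_j$. Junctions inside a block have conductance $w$, and there are no other junctions.

Let $w\to\infty$. For $s>0$, the matrix $e^{-sL}$ converges to averaging over blocks, followed by the semigroup of $L$ compressed to the vectors that are constant on blocks. The spectral gap is nondecreasing in $w$, so the difference also tends to zero in $L^1(ds)$. By (6), $V$ converges uniformly in $t$. It is therefore enough to study the limit, and then take $w$ large and finite.

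In the limit, $f_n=g_j$ on $I_j$, where

$$
|I_j|\,\dot g_j=\frac{g_{j-1}-g_j}{r_j}-\frac{g_j-g_{j+1}}{r_{j+1}}, \tag{12}
$$

with the missing terms omitted for $j=0$ and $j=\ell$. Initially $g_0=1/|I_0|$ and the other $g_j$ vanish. The maximum principle gives $0\le g_j\le1/d$. The function $g_0$ is proportional to a diagonal entry of a symmetric semigroup, so it decreases to its limit

$$\beta=\frac1{D+n_{\ell+1}}\ge\frac{1-1/\Lambda}d .$$

### B.2 The drop across each resistor

Fix $1\le j\le\ell$ and let $s\in[n_j/2,\,2n_j]$. From (12),

$$
\frac d{ds}\sum_i|I_i|\min(R_i,R_j)\,g_i=g_0-g_j\le\frac1d .
$$

The sum vanishes at time $0$. Hence $g_j(s)\le s/(d\,|I_j|R_j)\le2/(\Lambda d)$.

We next bound $g_{j-1}$ from below. For $j=1$ we have $g_0\ge\beta=\beta r_1/R_1$. For $j\ge2$, consider the solution of (12) on the blocks $1,\dots,j-1$, with zero initial data, value $\beta$ on block $0$ and value $0$ on block $j$. By the maximum principle it lies below $g$. Its equilibrium on block $i$ is $\beta(1-R_i/R_j)$.

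In the norm $(\sum_i|I_i|\phi_i^2)^{1/2}$, its initial distance from equilibrium is at most $\beta\sqrt d$. This distance decays at rate at least $1/(n_jR_j)$, because

$$\phi_i^2\le R_j\sum_{k=1}^j\frac{(\phi_k-\phi_{k-1})^2}{r_k}\qquad\text{for } i\le j,\ \text{whenever }\phi_0=0. \tag{13}$$

Therefore $g_{j-1}(s)\ge\beta r_j/R_j-\beta\sqrt d\,e^{-\Lambda^3/2}$. Combining the two bounds,

$$
g_{j-1}(s)-g_j(s)\ge\frac1d\Big(\frac{r_j}{R_j}-\frac4\Lambda\Big),\qquad s\in[n_j/2,\,2n_j]. \tag{14}
$$

### B.3 Proof of the lower bound in Theorem 1

Since $h'(z)=h_0(z+\frac12)-h_0(z-\frac12)$, equation (6) can be written

$$
V(t)=\sum_n\int_0^\infty\big(f_{n-1}(s)-f_n(s)\big)\,h_0\big(s+c-t-n+\tfrac12\big)\,ds, \tag{15}
$$

with $f_n=0$ outside the chain. The difference $f_{n-1}-f_n$ equals $-g_0$ at $n=-D$. It equals $g_{j-1}-g_j$ at $n=n_j$ for $1\le j\le\ell$, and $g_\ell\ge0$ at $n=n_{\ell+1}$. It vanishes elsewhere, and its absolute value never exceeds $1/d$.

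Take $t=0$. The term $n=-D$ is $o(1/d)$. In the term $n=n_j$, the Gaussian has mass $1-O(1/\Lambda)$ on $[n_j/2,2n_j]$. By (14),

$$
V(0)\ge\frac1d\Big(\frac{\ell+1}2-o(1)\Big)\ge\frac{\sqrt\Lambda-5\log\Lambda-o(1)}d .
$$

It remains to locate the peak. If $t\le-3d/\Lambda$, all the Gaussians in the nonzero terms of (15) are centred at $s\le-2d/\Lambda$. Hence $V(t)=o(1/d)$.

If $t\ge3d/\Lambda$, the Gaussians with $n=n_1,\dots,n_\ell$ are centred at $s\ge3d/\Lambda$. Inequality (13), applied to $\phi-\phi_0$ with $j=\ell$, shows that the spectral gap of (12) is at least $1/(2dR_\ell)=\Lambda^3/(2d)$. So $|g_{j-1}-g_j|\le2e^{-\Lambda^2/2}$ for $s\ge d/\Lambda$, and these terms sum to $o(1/d)$. The two end terms sum to at most $1/d$.

Thus $V(t)\le2/d$ whenever $|t|\ge3d/\Lambda$. The global maximum is therefore reached at a lead within $3d/\Lambda$ of $d$. **End of proof.**

## Appendix C. Proof of Theorem 3

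Choose units with $\delta=h(0)=1$, and let $N$ be the number of cells. We regard $u_i$ and $V_i$ as functions of the position $\xi=vt$ of the bar.

Write $\|\phi\|^2=\int(\phi^2+\phi'^2)\,d\xi$. We use two elementary Sobolev inequalities. The first is $\sup|\phi|\le\|\phi\|$. The second is

$$
\sum_k\phi(\xi_k)^2\le2\|\phi\|^2\quad\text{if the points }\xi_k\text{ are at least }1\text{ apart}. \tag{16}
$$

### C.1 At most speeds the network averages its input

The matrix $P=(1+L/v)^{-1}$ is symmetric and has nonnegative entries, and its rows sum to one. Define

$$
\mathcal D(v)=\frac1N\sum_i\|V_i-(Pu)_i\|^2+\frac1N\sum_{i,j}P_{ij}\|V_i-V_j\|^2 .
$$

When $\mathcal D(v)$ is small, a typical cell follows an average of the drives of cells whose voltage is close to its own. We bound $\mathcal D$ by a square function estimate of Littlewood–Paley type [14].

Taking Fourier transforms in $\xi$, equation (2) gives

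$$\hat V(k)=ik\,(ik+L/v)^{-1}\hat u(k),\qquad |\hat u_i(k)|=|\hat h(k)|.$$

The multiplier is a contraction, so

$$\sum_i\|V_i\|^2\le N\|h\|^2 . \tag{17}$$

Consider an eigenvalue $\lambda$ of $L$, and put $r=\lambda/v$. Using $\sum_{i,j}P_{ij}|y_i-y_j|^2=2\langle y,(1-P)y\rangle$, we see that the corresponding component of $\hat u(k)$ enters $\mathcal D$ with the weight

$$
\Big|\frac{ik}{ik+r}-\frac1{1+r}\Big|^2+\frac{2r}{1+r}\,\frac{k^2}{k^2+r^2}
=\frac{r^2(1+k^2)}{(k^2+r^2)(1+r)^2}+\frac{2rk^2}{(1+r)(k^2+r^2)} .
$$

This weight vanishes if $\lambda=0$. If $\lambda>0$, its integral against $dv/v$ equals its integral against $dr/r$. Using $k^2+r^2\ge|k|^{1/2}r^{3/2}$ in the first term, this integral is at most

$$G(k)=\tfrac\pi2(1+k^2)|k|^{-1/2}+\pi|k| .$$

The bound does not depend on $\lambda$. Plancherel's formula therefore gives, for every network,

$$
\int_0^\infty\mathcal D(v)\,\frac{dv}v\le C_0:=\frac1{2\pi}\int(1+k^2)\,G(k)\,|\hat h(k)|^2\,dk<\infty . \tag{18}
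$$

We now fix the constants. Let $K=\lceil64\|h\|^2/\varepsilon^3\rceil$ and $\gamma=\varepsilon/(4K)$. Choose $\eta>0$ with $\sqrt\eta+\eta/\gamma^2\le\varepsilon/4$, and $d=d_\varepsilon>1$ with $h(d-1)\le\varepsilon/4$. Set

$$E=\{v:\mathcal D(v)>\eta\}.$$

By (18), $\int_Edv/v\le C_\varepsilon:=C_0/\eta$.

### C.2 Counting the anticipating cells

Fix $v\notin E$ and $a\in[0,1]$. We may assume $a>\varepsilon$, since otherwise the claim is trivial. For $b>0$, let $\tau_i(b)$ be the first $\xi$ at which $V_i(\xi)\ge b$, or $\infty$ if there is none. We must bound the size of

$$\mathcal A=\{i:\tau_i(a)\le x_i-d\}.$$

*Choice of a level.* Put $b_k=a-k\gamma$ for $0\le k\le K$. All these levels exceed $\varepsilon/2$. Call an index $k<K$ *slow* for cell $i$ if $\tau_i(b_{k+1})$ is finite and $\tau_i(b_k)>\tau_i(b_{k+1})+1$.

For the slow indices of a given cell, the points $\tau_i(b_{k+1})$ are more than $1$ apart, and $V_i\ge\varepsilon/2$ at each of them. By (16), cell $i$ has at most $8\|V_i\|^2/\varepsilon^2$ slow indices. By (17), there is an index $k$ such that the set $\mathcal U$ of cells for which $k$ is slow satisfies

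$$|\mathcal U|\le\frac{8N\|h\|^2}{\varepsilon^2K}\le\frac{\varepsilon N}8 .$$

Set $b=b_k\ge a-\varepsilon/4$ and $\mathcal S=\{i:\tau_i(b)<\infty\}$. Note that $\mathcal A\subset\mathcal S$.

*Good pairs.* Call $(i,j)$ *good* if $i,j\notin\mathcal U$ and $\sup|V_i-V_j|\le\gamma$. Since $\mathcal D(v)\le\eta$, the sum of $P_{ij}$ over all other pairs is at most $2|\mathcal U|+N\eta/\gamma^2$.

Let $(i,j)$ be good, with $i\in\mathcal S$. Then $\tau_j(b-\gamma)\le\tau_i(b)<\infty$. As $j\notin\mathcal U$, this implies $j\in\mathcal S$. Exchanging the roles of $i$ and $j$ gives

$$\tau_i(b)\le\tau_i(b-\gamma)+1\le\tau_j(b)+1 .$$

If moreover $j\in\mathcal A$, then $\tau_i(b)\le x_j-d+1$, and so $u_j(\tau_i(b))\le h(d-1)$.

*The count.* We have $V_i(\tau_i(b))=b$ for $i\in\mathcal S$, and $\sum_i\sup|V_i-(Pu)_i|\le N\sqrt\eta$. Hence

$$
b\,|\mathcal S|\le\sum_{i\in\mathcal S}\sum_jP_{ij}\,u_j(\tau_i(b))+N\sqrt\eta .
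$$

Recall that $u_j\le1$ and that the rows and columns of $P$ sum to one. Good pairs with $j\in\mathcal S\setminus\mathcal A$ therefore contribute at most $|\mathcal S|-|\mathcal A|$. Good pairs with $j\in\mathcal A$ contribute at most $Nh(d-1)$. Adding the remaining pairs and rearranging, we obtain

$$
|\mathcal A|\le(1-b)|\mathcal S|+Nh(d-1)+2|\mathcal U|+N\Big(\frac\eta{\gamma^2}+\sqrt\eta\Big)\le N(1-a+\varepsilon).
$$

This is the inequality $F_v(a,d_\varepsilon)\le1-a+\varepsilon$. **End of proof.**
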